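\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem*{LemmaA}{Lemma A}
\newtheorem*{LemmaB}{Lemma B}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fs}{\mathscr{F}}
\newcommand{\Rs}{\mathscr{R}}
\newcommand{\Ts}{\mathscr{T}}
\newcommand{\Es}{\mathscr{E}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
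\newcommand{\rb}{\mathrm{r}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\tr}{\mathrm{tr}}

\title{The Gaussian rank of a vertex-transitive graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian rank of a graph is the least $n$ such that the maximum likelihood
estimator in the associated graphical Gaussian model exists for every $n$
observations in general position. Ben-David bounded it in terms of subgraph
connectivity and degeneracy, and so found its value for symmetric graphs, where
the two bounds meet. For vertex-transitive graphs, and already for Cayley graphs,
the bounds can differ by a factor close to $3/2$. We prove that the Gaussian rank
of every vertex-transitive graph is its degree plus one. For each smaller number
of observations we also determine exactly in how many directions a fitted
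covariance matrix can be forced to be singular. The answer is a product over a
chain of block systems and can be computed in polynomial time. The proof extends
the orthogonal representations of Lov\'asz, Saks and Schrijver to graphs that
lack the connectivity their theorem requires.
\end{abstract}

\section{Introduction}\label{sec:intro}
A graphical Gaussian model on $p$ variables can often be fitted by maximum
likelihood from far fewer than $p$ observations. Ben-David \cite{BD} introduced a
worst-case measure of how many are needed. He calls $n\le p$ observations
\emph{generic} if their sample covariance matrix $\Sc$ has no singular $n\times n$
principal submatrix. The \emph{Gaussian rank} $\rb(\G)$ of a graph $\G$ is the
least $n$ for which the maximum likelihood estimator (MLE) exists whenever the
observations are generic.

One application in \cite{BD} concerns symmetric graphs, whose automorphisms act
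transitively on ordered edges. A connected symmetric graph of degree $d$ is
$d$-connected, and this gives $\rb(\G)=d+1$.\footnote{The term $+1$ is missing from
the displayed formula in \cite[Section 5.1]{BD}, but is present in the theorem
from which it is derived and in the examples.} A more natural notion of
homogeneity for a model asks only that all the \emph{variables} play the same role,
that is, that $\G$ be vertex-transitive. This is the case for every translation
invariant neighborhood system on a finite group. Such a graph may have separators
much smaller than its degree, and the argument breaks down.\\

\noindent\textbf{Problem (I)} Determine the Gaussian rank of a vertex-transitive
graph.\\

Below the Gaussian rank one can ask how badly the MLE may fail. A
\emph{completion} of $\Sc$ is a positive semidefinite matrix that agrees with
$\Sc$ on the diagonal and on the edges of $\G$. The MLE exists exactly when some
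completion has nullity zero. We define the \emph{Gaussian defect}
\[
\df_n(\G)=\max_{\Sc}\ \min\{\dim\Null(P):\ P\text{ is a completion of }\Sc\},
\]
where $\Sc$ ranges over the sample covariance matrices of $n$ generic observations.
Then $\rb(\G)$ is the least $n$ with $\df_n(\G)=0$.\\

\noindent\textbf{Problem (II)} Determine $\df_n(\G)$ for every $n$ when $\G$ is a
connected vertex-transitive graph.\\

To our knowledge neither problem has been considered before. The results that
bear on them are the following.
\begin{itemize}
\item[(R1)] \cite{BD} Every graph satisfies
$\kappa^*(\G)+1\le\rb(\G)\le\delta^*(\G)+1$, where $\kappa^*$ and $\delta^*$ are the
largest connectivity and the largest minimum degree of a subgraph. The lower bound
rests on the theorem of Lov\'asz, Saks and Schrijver \cite{L89,L00} that $\G$ has an
orthogonal representation in general position in $\R^{p-n}$ if and only if it is
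$n$-connected. Analogues for pseudo-likelihood estimators appear in \cite{RR}.
\item[(R2)] \cite{M70,W70} A connected, non-complete, vertex-transitive graph of
degree $d$ has connectivity $\kappa(\G)\ge\frac23(d+1)$, and this is sharp.
\item[(R3)] \cite{A17,CGT} A graph has a framework in general position in
$\R^{n-1}$ with a positive semidefinite stress matrix of rank $p-n\ge1$ if and only
if it is $n$-connected. This gives $\df_n(\G)=p-n$ for $n\le\kappa(\G)$.
\item[(R4)] The maximum likelihood threshold, for which the MLE need only exist
almost surely, is a lower bound for $\rb(\G)$ and has been studied in depth
\cite{Buhl,Uh,GS,BS,BDG}. It is, however, at most $d$ for every connected,
non-complete, $d$-regular graph with $d\ge3$ (see \cite[Section 1.2]{BDG}).
\end{itemize}
For the graphs in (R2) these results leave the interval
$\frac23(d+1)+1\le\rb(\G)\le d+1$. Example \ref{ex:cycle} shows that passing to
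subgraphs need not narrow it. We prove that the upper end is always the true value.

\begin{Theorem}\label{thm:rank}
Let $\G$ be a vertex-transitive graph of degree $d$. Then $\rb(\G)=d+1$.
\end{Theorem}

This follows from the solution of Problem (II), which is stated in terms of a
\emph{tower}. A tower is a chain of partitions $\Bc_0,\dots,\Bc_L$ of the vertex set,
running from the singletons to a single block, in which each block of $\Bc_j$ has
$b_j$ vertices and $c_j$ outside neighbors, and $d=c_0>c_1>\dots>c_L=0$. The full
definition is in Section \ref{sec:towers}.

\begin{Theorem}\label{thm:main}
{\rm(a)} Every connected vertex-transitive graph of degree $d\ge1$ has a tower,
and one can be found in polynomial time.

{\rm(b)} Let $\G$ be any graph with a tower. Then $\df_n(\G)=0$ for $d<n\le p$. If
$n\ge1$ and $c_\ell\le n\le c_{\ell-1}$, then
\begin{equation}\label{eq:main}
\df_n(\G)=(b_\ell+c_\ell-n)\prod_{j=\ell+1}^{L}\frac{b_j+c_j-c_{j-1}}{b_{j-1}},
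\end{equation}
and every factor on the right is a positive integer.
\end{Theorem}

\noindent For a connected vertex-transitive graph the theorem shows that
\begin{enumerate}
\item[(i)] the defect is piecewise linear in $n$, and the value $p-n$ from (R3) is
only its first piece;
\item[(ii)] there is an orthogonal representation in which every $p-d$ of the vectors
span the space, whether or not the graph is $d$-connected;
\item[(iii)] if $d\ge2$, there is a framework in general position in $\R^{d-1}$ with
a positive semidefinite stress that is non-zero on every edge.
\end{enumerate}
Transitivity cannot be weakened to having two orbits, even for regular graphs. We
also note that, by (R4), the samples of size $d$ at which the MLE fails usually form
a null set. They have to be constructed and cannot be found by sampling.

The paper is arranged as follows. Section \ref{sec:pre} fixes notation and defines
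towers. Section \ref{sec:defect} describes the defect through a space of sparse
linear relations and connects it with orthogonal representations. Section
\ref{sec:proof} proves the two theorems. The upper bound is a count of the kind used
for codes with locality \cite{GHSY,SAK}. The lower bound takes its exchange argument
from \cite{L89,L00}, in a topological form close to that of Gortler and Theran
\cite{GT}. The new step there is an induction along the tower, which builds
subspaces for the blocks before it chooses vectors for the vertices. The tower
itself comes from a relative version of the atoms of Mader and Watkins
\cite{M70,M71,W70}. Section \ref{sec:app} contains applications and examples.

\section{Preliminaries}\label{sec:pre}
We keep the notation of \cite{BD} where possible.

\subsection{Graph theoretical notation, definitions}
Graphs are finite and have no loops. Let $\G=(V,E)$ with $V=\{1,\dots,p\}$.
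\begin{enumerate}
\item[(1)] For $X\subseteq V$, the set $X^+$ consists of $X$ and all neighbors of
vertices in $X$. We put $\partial X=X^+\setminus X$.
\item[(2)] Two sets $X,Y\subseteq V$ are \emph{apart} if they are disjoint and no
edge joins them. Otherwise they are \emph{near}.
\item[(3)] A partition of $V$ is \emph{uniform with parameters $(b,c)$} if, for each
block $B$, we have $|B|=b$ and $|\partial B|=c$, and $\partial B$ is a union of
blocks. The blocks near $B$ are then the $c/b+1$ blocks contained in $B^+$.
\item[(4)] A \emph{biclique} of a graph $\Hc$ is a pair $(X,Y)$ of disjoint
non-empty sets such that each vertex of $X$ is joined in $\Hc$ to each vertex of
$Y$. Its \emph{size} is $|X|+|Y|$.
\end{enumerate}

\subsection{Towers and their parameters}\label{sec:towers}
Let $\Bc_0,\dots,\Bc_L$, with $L\ge1$, be uniform partitions with parameters
$(b_j,c_j)$. Suppose that each refines the next, that $\Bc_0$ consists of the
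singletons, and that $\Bc_L=\{V\}$. In particular $\G$ is regular of degree $d=c_0$.
Put
\[
q_j=\frac{p}{b_j},\qquad k_j=\frac{c_j}{b_j},\qquad
\rho_j=\frac{b_j+c_j-c_{j-1}}{b_{j-1}}\quad(j\ge1).
\]
Each $\rho_j$ is an integer. It is positive, because $C\subseteq B$ implies
$C^+\subseteq B^+$, and so $b_{j-1}+c_{j-1}\le b_j+c_j$. We call the chain a
\emph{tower} if
\begin{enumerate}
\item[(T1)] $c_0>c_1>\dots>c_L=0$;
\item[(T2)] whenever $j\ge1$, $B\in\Bc_j$, and $X\subseteq B$ and $Y\subseteq B^+$ are
non-empty and apart, we have $|X|+|Y|\le b_j+c_j-c_{j-1}=\rho_jb_{j-1}$;
\item[(T3)] $\rho_j\ge2$ for $j\ge2$.
\end{enumerate}
A $d$-regular graph with $d\ge1$ has a tower with $L=1$ exactly when it is
$d$-connected.

\begin{Example}\label{ex:cycle}
Let $q\ge4$ and $m\ge2$. The graph $C_q[K_m]$ consists of $q$ cliques of size $m$
arranged in a circle, with all edges present between consecutive cliques. It is
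vertex-transitive of degree $3m-1$. It is $2m$-connected, since the removal of fewer
than $2m$ vertices empties at most one clique. The cliques are therefore the middle
partition of a tower with $L=2$, $(b_1,c_1)=(m,2m)$, $\rho_1=1$ and $\rho_2=q-2$.

A subgraph that meets two non-consecutive cliques is disconnected by deleting the two
cliques next to one of them. Any other subgraph has at most $2m$ vertices. Hence
$\kappa^*=2m$, and (R1) gives only $2m+1\le\rb(C_q[K_m])\le3m$.
\end{Example}

\subsection{Matrix algebra notation, definitions}
For $X\subseteq V$ we write $\x[X]$ and $A[X]$ for a subvector and a principal
submatrix. For a subspace $K\subseteq\R^p$ we put
\[
K[X]=\{\x[X]:\x\in K\},\qquad K_X=\{\x\in K:\x[V\setminus X]=0\}.
\]
An \emph{orthogonal representation} of $\G$ in $\R^s$ is a family of vectors
$\ub_v\in\R^s$, $v\in V$, in which distinct non-adjacent vertices receive orthogonal
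vectors. The vectors need not have unit length.

\subsection{The maximum likelihood problem}
The graphical Gaussian model of $\G$ consists of the distributions
$\mathcal N_p(0,\Sigma)$ with $(\Sigma^{-1})_{vw}=0$ for all distinct non-adjacent
$v,w$. For observations $\x_1,\dots,\x_n$ let
$\Sc=\frac1n\sum_i\x_i\x_i^\top$. The MLE of $\Sigma$ exists if and only if $\Sc$
has a positive definite completion \cite{D72}, \cite[Proposition 2.1]{BD}. This is the
only fact about the likelihood that we use.

\section{The Gaussian defect of a graph}\label{sec:defect}
In this section $\G$ is arbitrary and $1\le n\le p$.

\subsection{An alternative description of the Gaussian defect}
Let $K(\Sc)$ be the intersection of the null spaces of all completions of $\Sc$. Its
elements are the linear combinations of the variables that have variance zero under
every covariance matrix that reproduces the sufficient statistics.

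\begin{Proposition}\label{prop:alt}
Some completion $P$ of $\Sc$ has $\Null(P)=K(\Sc)$. Hence $\df_n(\G)$ is the largest
value of $\dim K(\Sc)$ for $n$ generic observations.
\end{Proposition}
\begin{proof}
Completions exist, since $\Sc$ is one. Let $P$ be a completion of the largest rank and
let $P'$ be any completion. The completion $(P+P')/2$ has null space
$\Null(P)\cap\Null(P')$, so $\Null(P)\subseteq\Null(P')$.
\end{proof}

\subsection{Some basic properties of the Gaussian defect}
The first proposition will give upper bounds and the second lower bounds.

\begin{Proposition}\label{prop:basic}
Let $K=K(\Sc)$, where $\Sc$ comes from $n$ generic observations.
\begin{enumerate}
\item[\rm(a)] Every non-zero vector in $K$ has more than $n$ non-zero entries.
Consequently $\dim K_X\le\max\{|X|-n,0\}$ for all $X\subseteq V$.
\item[\rm(b)] If $X$ and $Y$ are apart and $\x\in K$, then some $\x'\in K$ has
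$\x'[X]=\x[X]$ and $\x'[Y]=0$. Consequently $\dim K[X]\le\dim K_{X^+}$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(a) If $\x\in K_\alpha$ with $|\alpha|=n$, then $\Sc[\alpha]\x[\alpha]=0$ and so
$\x=0$. When $|X|\ge n$, a vector in $K_X$ is therefore determined by any $|X|-n$ of
its entries in $X$.

(b) Take $P$ as in Proposition \ref{prop:alt} and write it as the Gram matrix of
vectors $\vb_1,\dots,\vb_p$. Let $Z=V\setminus(X\cup Y)$. Write $\vb_i=\ab_i+\eb_i$,
where $\ab_i$ lies in the span of $\{\vb_z:z\in Z\}$ and $\eb_i$ is orthogonal to that
span. Put
\[
\vb_i'=(\ab_i,\eb_i,0)\quad(i\in X\cup Z),\qquad \vb_i'=(\ab_i,0,\eb_i)\quad(i\in Y).
\]
The Gram matrix of these vectors differs from $P$ only between $X$ and $Y$, so it is
a completion. Thus $\sum_ix_i\vb_i'=0$, and in particular $\sum_{i\in X}x_i\eb_i=0$.
It follows that $\sum_{i\in X}x_i\vb_i$ is a linear combination of the $\vb_z$ with
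$z\in Z$. This linear relation is the required $\x'\in\Null(P)=K$. For the last claim
take $Y=V\setminus X^+$.
\end{proof}

The next proof is the trace argument of \cite[Section 4.2]{BD}. What matters for us
is that the dimension $s$ may be smaller than $p-n$ and that the vectors need not be
in general position.

\begin{Proposition}\label{prop:rep}
Suppose that $\G$ has an orthogonal representation in $\R^s$ in which every $p-n$ of
the vectors span $\R^s$. Then $\df_n(\G)\ge s$.
\end{Proposition}
\begin{proof}
Let $\Omega=(\ub_v^\top\ub_w)$. It has rank $s$ and null space
$N=\{\x:\sum_vx_v\ub_v=0\}$. If $|\alpha|=n$, the vectors outside $\alpha$ span $\R^s$,
so $N[\alpha]=\R^\alpha$. Hence $\det(\x_1[\alpha],\dots,\x_n[\alpha])$ is a non-zero
polynomial on the vector space $N^n$. Choose $\x_1,\dots,\x_n\in N$ at which none of
these finitely many polynomials vanishes. These observations are generic, and
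$\Sc\Omega=0$.

Every completion $P$ agrees with $\Sc$ wherever $\Omega$ is non-zero. So
$\tr(P\Omega)=\tr(\Sc\Omega)=0$. Both $P$ and $\Omega$ are positive semidefinite, and
therefore $P\Omega=0$. Thus $K(\Sc)$ contains the range of $\Omega$.
\end{proof}

\section{The proofs of Theorems \ref{thm:rank} and \ref{thm:main}}\label{sec:proof}
The first two subsections prove Part (b) of Theorem \ref{thm:main}. In them we fix a
tower of $\G$ and, unless we say otherwise, integers $n\ge1$ and $1\le\ell\le L$ with
$c_\ell\le n\le c_{\ell-1}$. We put
\[
s_\ell=b_\ell+c_\ell-n,\qquad s_j=\rho_js_{j-1}\quad(\ell<j\le L).
\]
Then $1\le\rho_\ell b_{\ell-1}\le s_\ell\le b_\ell$ and $s_\ell\le\dots\le s_L$.
Equation \eqref{eq:main} says that $\df_n(\G)=s_L$.

\subsection{The upper bound: $\df_n(\G)\le s_L$}\label{sec:upper}
\begin{proof}
Let $K=K(\Sc)$ for $n$ generic observations. We show by induction on $j\ge\ell$ that
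$\dim K[B]\le s_j$ for each $B\in\Bc_j$. The case $j=L$ is the bound. By Proposition
\ref{prop:basic}(b) it suffices to show that $\dim K_{B^+}\le s_j$. For $j=\ell$ this
is Proposition \ref{prop:basic}(a).

Let $j>\ell$. The set $B^+$ is the union of $\rho_j+k_{j-1}$ blocks of $\Bc_{j-1}$.
Select $\rho_j$ of them. A vector in $K_{B^+}$ that vanishes on the selected blocks has
at most $c_{j-1}\le c_\ell\le n$ non-zero entries, so it is zero. Hence $K_{B^+}$
embeds in the direct sum of the spaces $K[C]$ over the selected blocks $C$. Its
dimension is at most $\rho_js_{j-1}=s_j$.
\end{proof}

If instead $d<n\le p$, then in any $d$-regular graph Proposition \ref{prop:basic}
gives $\dim K[\{v\}]\le\dim K_{\{v\}^+}=0$ for all $v$. So $\df_n(\G)=0$, in agreement
with (R1).

\subsection{The lower bound: $\df_n(\G)\ge s_L$}\label{sec:lower}
The upper bound suggests what an extremal representation looks like. The vectors of a
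block of $\Bc_j$ should span $s_j$ dimensions, and there should be no further linear
dependences. To construct it by induction we need a wider class of problems.

Let $\ell\le j\le L$. A \emph{set at level $j$} is a finite set $W$ with a map
$\beta:W\to\Bc_j$. An element $w$ lies \emph{over} $Z\subseteq V$ if
$\beta(w)\subseteq Z$. The set is \emph{thin} if at most $s_j$ elements lie over each
block of $\Bc_j$. A subset of $W$ is \emph{admissible} if, for every $i$ with
$j\le i\le L$, at most $s_i$ of its elements lie over each block of $\Bc_i$. If $j<L$,
we may regard $W$ as a set at level $j+1$ by replacing $\beta(w)$ with the block of
$\Bc_{j+1}$ that contains it.

\begin{Lemma}\label{lem:count}
A thin set $W$ at level $j$ with $|W|\ge(q_j-k_j)s_j$ has an admissible subset with
$s_L$ elements.
\end{Lemma}
\begin{proof}
We use downward induction on $j$. For $j=L$ we have $q_L=1$ and $k_L=0$, and $W$ itself
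will do. Let $j<L$. At most $h=s_jb_{j+1}/b_j$ elements lie over each block of
$\Bc_{j+1}$, and $s_{j+1}\le h$ by (T1). Moreover
\[
(q_j-k_j)s_j=\frac{(p-c_j)s_j}{b_j}=(q_{j+1}-k_{j+1}-1)h+s_{j+1}.
\]
By Lemma B in Appendix B, $W$ has a subset that is thin at level $j+1$ and has at least
$(q_{j+1}-k_{j+1})s_{j+1}$ elements. By induction this contains $s_L$ elements that are
admissible at level $j+1$. They are admissible at level $j$ because $W$ is thin.
\end{proof}

A \emph{pattern at level $j$} is a graph $\Hc$ whose vertex set $W$ is a set at level
$j$, such that
\begin{enumerate}
\item[(P1)] $\beta(v)$ and $\beta(w)$ are near for each edge $vw$ of $\Hc$;
\item[(P2)] every biclique $(X,Y)$ of $\Hc$ in which $X$ lies over a single block of
$\Bc_j$ has size at most $s_j$.
\end{enumerate}
The edges of $\Hc$ will prescribe orthogonal pairs. By (P2), every vertex of $\Hc$ has
fewer than $s_j$ neighbors. Deleting vertices from a pattern, or adding isolated
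vertices to it, gives a pattern.

For $j<L$, the \emph{lift} $\widehat\Hc$ of $\Hc$ has the vertex set $W$, regarded at
level $j+1$. Its edges are those of $\Hc$ and all pairs $vw$ such that $\beta(v)$ and
$\beta(w)$ are apart but lie in near blocks of $\Bc_{j+1}$. The following lemma links
consecutive levels.

\begin{Lemma}\label{lem:lift}
The lift of a thin pattern at level $j<L$ is a pattern at level $j+1$.
\end{Lemma}
\begin{proof}
Condition (P1) is clear. Write $s=s_j$ and $\rho=\rho_{j+1}$. Since $j\ge1$, (T3) gives
$\rho\ge2$. Let $(X,Y)$ be a biclique of $\widehat\Hc$ with $X$ over $B\in\Bc_{j+1}$.
Then $Y$ lies over $B^+$. We must show that $|X|+|Y|\le\rho s$.

For $C\in\Bc_j$ let $x_C$ and $y_C$ be the numbers of elements of $X$ and of $Y$ over
$C$. An edge of $\widehat\Hc$ between elements over near blocks of $\Bc_j$ is an edge of
$\Hc$. Therefore
\begin{equation}\label{eq:local}
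x_C+\sum_{C'\text{ near }C}y_{C'}\le s\ \text{ if }x_C>0,\qquad
y_C+\sum_{C'\text{ near }C}x_{C'}\le s\ \text{ if }y_C>0.
\end{equation}
Here we use (P2) when the sum is positive and thinness when it is zero. Condition (T2),
applied to unions of blocks of $\Bc_j$, gives the following.
\begin{enumerate}
\item[$(\star)$] Let $\mathcal X$ be a non-empty set of blocks with $x_C>0$ and
$\mathcal Y$ a non-empty set of blocks with $y_C>0$. If each block of $\mathcal X$ is
apart from each block of $\mathcal Y$, then $|\mathcal X|+|\mathcal Y|\le\rho$.
\end{enumerate}
Let $a=\max_Cx_C$ and $e=\max_Cy_C$, so that $1\le a,e\le s$. Choose a block with
$y_C=e$. By $(\star)$, at most $\rho-1$ blocks that carry elements of $X$ are apart from
it. By \eqref{eq:local}, the blocks near it carry at most $s-e$ elements of $X$ in total.
The same holds with the roles of $X$ and $Y$ exchanged. So for all $t\ge0$,
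\begin{equation}\label{eq:cut}
\sum_C\min\{x_C,t\}\le(\rho-1)t+s-e,\qquad
\sum_C\min\{y_C,t\}\le(\rho-1)t+s-a.
\end{equation}

Suppose first that $a+e\le s$. Taking $t=a$ in the first inequality and $t=e$ in the
second, we get $|X|+|Y|\le(\rho-2)(a+e)+2s\le\rho s$.

Now suppose that $a+e>s$. For each integer $\theta$ with $s-e<\theta\le a$ put
\[
\mathcal X_\theta=\{C:x_C\ge\theta\},\qquad\mathcal Y_\theta=\{C:y_C\ge s+1-\theta\}.
\]
Both sets are non-empty, and by \eqref{eq:local} each block of the first is apart from
each block of the second. By $(\star)$ and \eqref{eq:cut},
\begin{align*}
|X|+|Y|&=\sum_C\min\{x_C,s-e\}+\sum_C\min\{y_C,s-a\}
+\sum_{\theta}\bigl(|\mathcal X_\theta|+|\mathcal Y_\theta|\bigr)\\
&\le\rho(s-e)+\rho(s-a)+\rho(a+e-s)=\rho s.\qedhere
\end{align*}
\end{proof}

We turn to the geometry. A \emph{system at level $j$} is a family $U=(U_B)_{B\in\Bc_j}$
of $s_j$-dimensional subspaces of $\R^{s_L}$ with $U_B\perp U_C$ whenever $B$ and $C$ are
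apart. We identify $U_B$ with the matrix $\Pi_B$ of the orthogonal projection onto it.
Topological terms refer to the Zariski topology, and irreducible sets are non-empty by
definition. The facts we need about them are in Appendix A.

Fix a set $\Fs$ of systems at level $j$. For a pattern $\Hc$ on $W$ at that level, let
$\Ts(\Hc)$ be the set of pairs $(U,\ub)$, where $U\in\Fs$ and $\ub=(\ub_w)_{w\in W}$,
such that
\[
\ub_w\in U_{\beta(w)}\ \text{ for all }w\in W,\qquad
\ub_v\perp\ub_w\ \text{ for all edges }vw\text{ of }\Hc.
\]
Let $\Rs(\Hc)$ be the subset of $\Ts(\Hc)$ on which the following also hold.
\begin{enumerate}
\item[(G1)] The vectors of every admissible subset of $W$ are linearly independent.
\item[(G2)] If $B\in\Bc_j$ and $Y\subseteq W$ consists of at most $s_j$ elements over
$B^+$, then the vectors $\Pi_B\ub_y$, $y\in Y$, are linearly independent.
\end{enumerate}
These conditions say that certain Gram determinants are non-zero, so they are open.
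They do not involve the edges of $\Hc$.

\begin{Lemma}\label{lem:exchange}
Suppose that $\Fs$ is irreducible and that $\Rs(\Hc)\ne\emptyset$ for every thin pattern
$\Hc$ at level $j$. Then $\Rs(\Hc)$ is irreducible, and in particular non-empty, for
every pattern $\Hc$ at level $j$.
\end{Lemma}
\begin{proof}
We use induction on $|W|$. If $W$ is empty, then $\Rs(\Hc)=\Fs$. Otherwise, for
non-empty $I\subseteq W$, let $\Es_I$ be the set of points of $\Ts(\Hc)$ whose restriction
to $W\setminus I$ belongs to $\Rs(\Hc-I)$. It is open in $\Ts(\Hc)$.

We claim that $\Es_I$ is irreducible if $I$ contains no edge of $\Hc$. Take a point of
$\Rs(\Hc-I)$. For $v\in I$ let $M_v$ be the matrix with columns $\Pi_{\beta(v)}\ub_y$,
where $y$ runs over the neighbors of $v$ in $\Hc$. These neighbors are outside $I$, lie
over $\beta(v)^+$, and number fewer than $s_j$. By (G2) the columns of $M_v$ are
independent. The permitted values of $\ub_v$ therefore form the range of the projection
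\[
\Pi_{\beta(v)}-M_v(M_v^\top M_v)^{-1}M_v^\top,
\]
where the second term is absent if $v$ is isolated. The choices for different $v\in I$ do
not constrain each other. So $\Es_I$ is the image of $\Rs(\Hc-I)\times(\R^{s_L})^I$ under
a rational map whose denominators do not vanish. The claim follows from the induction
hypothesis and Lemma A.

Since $\Rs(\Hc)$ is open in any $\Es_{\{v\}}$, it remains to show that it is non-empty.
We may assume that $W$ is not thin. Let $F\subseteq W$ consist of more than $s_j$
elements over one block of $\Bc_j$.

The complement of the graph $\Hc$ is connected. For otherwise $W=X\cup Y$ for some biclique
$(X,Y)$ of $\Hc$. If $F$ meets both sides, then $(F\cap X,F\cap Y)$ violates (P2). If, say,
$F\subseteq X$, then $(F,Y)$ violates (P2).

Let $v\ne w$ be non-adjacent in $\Hc$. Then $\Es_{\{v\}}$ and $\Es_{\{w\}}$ are non-empty
open subsets of the irreducible set $\Es_{\{v,w\}}$, so they have the same closure in
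$\Ts(\Hc)$. As the complement of $\Hc$ is connected, all the sets $\Es_{\{v\}}$ have one and
the same closure. It is irreducible and they are open in it, so they have a common point.
At this point (G1) and (G2) hold for all proper subsets of $W$. The set $W$ itself is not
admissible and has more than $s_j$ elements, so it is subject to neither condition. The
point therefore belongs to $\Rs(\Hc)$.
\end{proof}

\begin{Proposition}\label{prop:systems}
For each $j$ with $\ell\le j\le L$ there is an irreducible set $\Fs_j$ of systems at level
$j$ for which $\Rs(\Hc)$ is irreducible for every pattern $\Hc$ at level $j$.
\end{Proposition}
\begin{proof}
We use downward induction on $j$. By Lemma \ref{lem:exchange} it is enough to find an
irreducible $\Fs_j$ with $\Rs(\Hc)\neq\emptyset$ for all thin patterns. For $j=L$ take the
single system $U_V=\R^{s_L}$. A thin pattern has at most $s_L$ vertices, and we give them
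distinct standard basis vectors.

Let $j<L$. Fix a set $W_0$ with exactly $s_j$ elements over each block of $\Bc_j$, and let
$\Hc_0$ be the pattern on $W_0$ with no edges. By Lemma \ref{lem:lift} and induction, the set
$\Rs(\widehat\Hc_0)$, formed with $\Fs_{j+1}$, is irreducible. To each of its points
$(\widehat U,\ub)$ we assign the subspaces
\begin{equation}\label{eq:span}
U_B=\mathrm{span}\{\ub_w:w\text{ lies over }B\},\qquad B\in\Bc_j.
\end{equation}
The $s_j$ elements over $B$ form an admissible set, so their vectors are a basis of $U_B$.
Hence $\Pi_B$ is a rational function of them with non-vanishing denominator. Suppose that
$B,C\in\Bc_j$ are apart. If the blocks of $\Bc_{j+1}$ containing them are apart, then
$U_B\perp U_C$ because $\widehat U$ is a system. If those blocks are near, then
$U_B\perp U_C$ by the definition of the lift. So \eqref{eq:span} is a system. Let $\Fs_j$ be
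the set of all systems obtained in this way. It is irreducible by Lemma A.

Let $\Hc$ be a thin pattern at level $j$. After adding isolated vertices, whose vectors can
be discarded at the end, we may assume that its vertex set is $W_0$. By Lemma \ref{lem:lift}
and induction there is a point $(\widehat U,\ub)\in\Rs(\widehat\Hc)$. Every edge of
$\widehat\Hc_0$ is an edge of $\widehat\Hc$, so this point lies in $\Rs(\widehat\Hc_0)$. The
system $U$ given by \eqref{eq:span} therefore belongs to $\Fs_j$, and $(U,\ub)\in\Ts(\Hc)$.
Condition (G1) holds because a set that is admissible at level $j$ is admissible at level
$j+1$.

To check (G2), enlarge $Y$ to a set of exactly $s_j$ elements over $B^+$. Let $O$ be the set
of the $(q_j-k_j-1)s_j$ elements of $W_0$ that lie over blocks apart from $B$. By Lemma
\ref{lem:count} and (G1), the vectors of $Y\cup O$ span $\R^{s_L}$. The projection $\Pi_B$
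annihilates the vectors of $O$. So the $s_j$ vectors $\Pi_B\ub_y$, $y\in Y$, span $U_B$ and
are independent. Thus $(U,\ub)\in\Rs(\Hc)$.
\end{proof}

We can now prove the lower bound.
\begin{proof}
Regard $V$ as a set at level $\ell$, with $\beta(v)$ the block that contains $v$. Join two
distinct vertices in $\Hc$ if they are non-adjacent in $\G$ and their blocks are near. If
$(X,Y)$ is a biclique of $\Hc$ with $X\subseteq B\in\Bc_\ell$, then $Y\subseteq B^+$, and $X$
and $Y$ are apart in $\G$. By (T2) its size is at most $b_\ell+c_\ell-c_{\ell-1}\le s_\ell$. So
$\Hc$ is a pattern, and Proposition \ref{prop:systems} provides a point $(U,\ub)\in\Rs(\Hc)$.

Two distinct non-adjacent vertices of $\G$ are either joined in $\Hc$ or lie in blocks that are
apart. Hence $\ub$ is an orthogonal representation of $\G$ in $\R^{s_L}$. Since
\[
p-n=(q_\ell-k_\ell-1)b_\ell+s_\ell,
\]
Lemma B shows that any $p-n$ vertices contain a thin set with at least $(q_\ell-k_\ell)s_\ell$
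elements. By Lemma \ref{lem:count} and (G1), their vectors span $\R^{s_L}$. Proposition
\ref{prop:rep} gives $\df_n(\G)\ge s_L$.
\end{proof}

\begin{Remark}
The construction starts from standard basis vectors and uses only rational operations, and
Lemma A holds over $\mathbb Q$ with the same proof. The observations that attain the defect can
therefore be taken rational and, after scaling, integral.
\end{Remark}

\subsection{The existence of a tower}
Let $\G$ be connected and vertex-transitive of degree $d\ge1$. Call a uniform partition $\Bc$
with parameters $(b,c)$ \emph{tight} if it is invariant under all automorphisms of $\G$, and
$|\partial X|>c$ for every non-empty proper subset $X$ of a block. The partition $\{V\}$ is
tight because $\G$ is connected.

A \emph{part} of $\Bc$ is a non-empty subset $X$ of a block $B$ for which the set
$X^*=B^+\setminus X^+$ is non-empty. If parts exist, let $c'$ be the least value of $|\partial X|$
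over all parts. An \emph{atom} is a part with $|\partial X|=c'$ that has the least possible number
$b'$ of elements. For $\Bc=\{V\}$ these are the atoms of Mader and Watkins, and the next proof
adapts their uncrossing argument.

\begin{Lemma}\label{lem:atoms}
Let $\Bc$ be a tight partition that has a part. Then its atoms form a tight partition with
parameters $(b',c')$ which refines $\Bc$. Moreover $b'<b$, $c'>c$ and $b+c-c'\ge2b'$. If
$B\in\Bc$, and $X\subseteq B$ and $Y\subseteq B^+$ are non-empty and apart, then
$|X|+|Y|\le b+c-c'$.
\end{Lemma}
\begin{proof}
Put $\mu=b+c-c'$. Let $\Hc$ join the distinct vertices that are non-adjacent in $\G$ and lie in
near blocks of $\Bc$. If $(X,Y)$ is a biclique of $\Hc$ and $X$ is contained in a block, then
$Y\subseteq X^*$. So $X$ is a part and
\begin{equation}\label{eq:mu}
|X|+|Y|\le|X|+|X^*|=b+c-|\partial X|\le\mu.
\end{equation}
This proves the last claim. If the size of the biclique equals $\mu$, then $|\partial X|=c'$ and so
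$|X|\ge b'$. For each atom $A$, the pair $(A,A^*)$ is a biclique, and $|A^*|=\mu-b'$. By
transitivity the atoms cover $V$. Let $A_1$ and $A_2$ be atoms.

\emph{If $A_2$ meets $A_1^*$, then $A_2\subseteq A_1^*$.} Consider the pairs
\[
(A_2\cap A_1^*,\ A_2^*\cup A_1)\qquad\text{and}\qquad(A_1\cap A_2^*,\ A_1^*\cup A_2).
\]
In each pair the two sets are completely joined in $\Hc$, and the first set is contained in a block.
The two sizes add up to $2\mu$. If $A_1\cap A_2^*$ were empty, the first pair would be a biclique of
size at least $1+(\mu-b')+b'$, contrary to \eqref{eq:mu}. So both pairs are bicliques, and by
\eqref{eq:mu} both have size $\mu$. Hence $|A_2\cap A_1^*|\ge b'$, as claimed.

It follows that $A_1^*$ is a non-empty union of atoms. In particular $\mu-b'\ge b'$.

\emph{If $A_1$ meets $A_2$, then $A_1=A_2$.} The two atoms lie in the same block. Consider the
completely joined pairs
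\[
(A_1\cap A_2,\ A_1^*\cup A_2^*)\qquad\text{and}\qquad(A_1\cup A_2,\ A_1^*\cap A_2^*),
\]
whose sizes again add up to $2\mu$. If $A_1^*\cap A_2^*$ were empty, the first would have size at
least $1+2(\mu-b')>\mu$. So both are bicliques of size $\mu$, and $|A_1\cap A_2|\ge b'$.

The atoms thus form an invariant partition that refines $\Bc$. For an atom $A\subseteq B$, both
$B^+$ and $A^*$ are unions of atoms, and hence so is $A^+=B^+\setminus A^*$. The partition is
therefore uniform with parameters $(b',c')$. A non-empty proper subset $X$ of an atom is a part with
fewer than $b'$ elements, so $|\partial X|>c'$. Thus the partition is tight. Finally $A\ne B$, since
$A^+\ne B^+$. This gives $b'<b$ and, as $\Bc$ is tight, $c'>c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(a)}]
Start from $\{V\}$ and apply Lemma \ref{lem:atoms} as long as there are parts. The blocks shrink at
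each step, and each step satisfies the inequalities in (T1), (T2) and (T3). If the last partition
consists of singletons, then the partitions, taken in reverse order, form a tower.

Otherwise the last partition has parameters $(b,c)$ with $b\ge2$ and has no parts. We take it as
$\Bc_1$ and add the singletons as $\Bc_0$. Tightness gives $d>c$. Condition (T2) is vacuous for
$j=1$, and (T3) does not concern $j=1$. So we again have a tower.

To find the atoms, one takes each block $B$, each $v\in B$ and each $y\in B^+\setminus\{v\}^+$, and
finds the smallest set $X$ that minimizes $|\partial X|$ subject to $v\in X\subseteq B\setminus\{y\}^+$.
This is a minimum vertex cut problem between $v$ and a new vertex joined to all vertices outside
$B\setminus\{y\}^+$. The tower is therefore found by polynomially many maximum flow computations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
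We have $\df_{d+1}(\G)=0$ by Section \ref{sec:upper}. Let $1\le n\le d$. A component of $\G$ is
vertex-transitive, so it has a tower. By Section \ref{sec:lower} it has an orthogonal representation
in a space of positive dimension whose vectors still span after any $n$ of them are removed. Give the
zero vector to the remaining vertices of $\G$. Proposition \ref{prop:rep} shows that $\df_n(\G)\ge1$.
\end{proof}

\section{Some applications of Theorems \ref{thm:rank} and \ref{thm:main}}\label{sec:app}

\subsection{Gaussian ranks of Cayley graphs}
Let $\Gamma$ be a finite group, and let $T=T^{-1}$ be a generating set that contains the identity and
at least one other element. Join distinct $g,h\in\Gamma$ when $g^{-1}h\in T$. Theorem \ref{thm:rank}
gives
\[
\rb(\G)=|T|.
\]
The partitions constructed above are invariant under left multiplication, so their blocks are the
cosets of subgroups $1=\Gamma_0<\Gamma_1<\dots<\Gamma_L=\Gamma$. Equation \eqref{eq:main} applies with
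$b_j=|\Gamma_j|$ and $c_j=|\Gamma_jT|-|\Gamma_j|$.

\begin{Example}
Let $\G$ be obtained from the graph $C_q[K_m]$ of Example \ref{ex:cycle} by deleting the edges of a
$\Delta$-regular spanning subgraph $\Hc$ without $4$-cycles, where $0\le\Delta\le m-2$. One instance,
with $\Delta=2$, is the Cayley graph of $\mathbb Z_{qm}$ in which $T$ consists of all elements congruent
to $0$ or $\pm1$ modulo $q$, other than $1$ and $-1$.

The three partitions of Example \ref{ex:cycle} form a tower of $\G$. Indeed, $d=3m-\Delta-1>2m$. Every
biclique of $\Hc$ is a star and has size at most $\Delta+1$, which is (T2) for $j=1$. Condition (T2) for
$j=2$ follows from Lemma \ref{lem:lift}, applied in $C_q[K_m]$ with $n=2m$ and $\ell=1$ to the thin
pattern $\Hc$, whose lift is the complement of $\G$. Hence
\[
\df_n(\G)=\begin{cases}
qm-n,&1\le n\le2m,\\
(q-2)(3m-n),&2m\le n\le3m-\Delta-1,\\
0,&3m-\Delta\le n\le qm.
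\end{cases}
\]
The Gaussian rank is $3m-\Delta$, whereas the lower bound in (R1) is $2m+1$. With one observation too
few, every completion can be forced to be singular in $(q-2)(\Delta+1)$ directions.
\end{Example}

\begin{Example}
Towers can have any height. Fix $q\ge4$ and let $\G_1$ be the cycle $C_q$. Form $\G_L$ by arranging $q$
copies of $\G_{L-1}$ in a circle and joining consecutive copies completely. This graph is
vertex-transitive, and the copies of $\G_j$ are the blocks of a tower with $b_j=q^j$ and
$c_j=2(q^j+\dots+q^{L-1})$. Condition (T2) holds because $\G_j$ is $2q^{j-1}$-connected and each block
$B$ is completely joined to $\partial B$. All $\rho_j$ equal $q-2$, so $\df_d(\G_L)=(q-2)^L$.
\end{Example}

\subsection{Orthogonal representations and stresses}
A stress matrix of a framework is a symmetric matrix that vanishes at the non-edges and whose rows are
affine dependences among the points.

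\begin{Corollary}
Let $\G$ be a connected vertex-transitive graph of degree $d\ge2$.
\begin{enumerate}
\item[\rm(a)] The largest $s$ for which $\G$ has an orthogonal representation in $\R^s$ with every $p-d$
of the vectors spanning $\R^s$ is $\rho_1\cdots\rho_L$.
\item[\rm(b)] $\G$ has a framework in $\R^{d-1}$, with every $d$ points affinely independent, that has a
positive semidefinite stress matrix which is non-zero on every edge.
\end{enumerate}
\end{Corollary}
\begin{proof}
(a) Section \ref{sec:lower} with $n=d$ and $\ell=1$ gives such a representation in dimension
$\rho_1\cdots\rho_L$. No larger dimension is possible, by Proposition \ref{prop:rep} and Equation
\eqref{eq:main}.

(b) In that representation each $\ub_v$ is non-zero by (G1), so it is orthogonal to fewer than $p-d$ of
the vectors. It is already orthogonal to the $p-d-1$ vectors outside $\{v\}^+$. Hence the Gram matrix
$\Omega$ is non-zero on every edge. Take $\x_1,\dots,\x_d$ as in the proof of Proposition \ref{prop:rep},
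and let $\ab_v\in\R^d$ list their $v$th entries. Any $d$ of the $\ab_v$ are independent, and
$\sum_w\Omega_{vw}\ab_w=0$. Choose a linear form $f$ that vanishes at no $\ab_v$. The points
$\ab_v/f(\ab_v)$ of the hyperplane $f=1$ and the matrix $(f(\ab_v)\Omega_{vw}f(\ab_w))$ are as required.
\end{proof}

\subsection{On the Gaussian ranks of graphs with two orbits}
For $t\ge3$, let $\G$ consist of an independent set $I$ of size $t$ and two disjoint cliques $Q_1,Q_2$ of
size $t-1$. Join both cliques completely to $I$, but not to each other. This graph is regular of degree
$d=2t-2$, and its automorphisms are transitive on $I$ and on $Q_1\cup Q_2$.

\begin{Proposition}
This graph has $\rb(\G)\le\lfloor3t/2\rfloor<d+1$.
\end{Proposition}
\begin{proof}
Let $n=\lfloor3t/2\rfloor$, and suppose that $K=K(\Sc)\ne0$ for some $n$ generic observations. Let $J$ be
the set of $i\in I$ with $K[\{i\}]\ne0$. By Proposition \ref{prop:basic}(b), for each $i\in J$ some vector
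of $K$ is non-zero at $i$ and zero on the rest of $I$. So $\dim K\ge|J|$.

Since $t\le n$, we have $K_I=0$, and therefore $\dim K\le\dim K[Q_1]+\dim K[Q_2]$. We may assume that
$\dim K[Q_1]\ge\max\{1,\lceil|J|/2\rceil\}$. As $K_{Q_1^+}=K_{Q_1\cup J}$, Proposition \ref{prop:basic}
gives $\lceil|J|/2\rceil\le t-1+|J|-n$. Hence $n\le t-1+\lfloor t/2\rfloor$, a contradiction.
\end{proof}

So for regular graphs with two orbits the Gaussian rank can be as low as about $3d/4$.

\section*{Appendix A}
A subset of $\R^N$ carries the Zariski topology, whose closed sets are cut out by real polynomial
equations. It is \emph{irreducible} if it is non-empty and is not the union of two proper relatively
closed subsets.

\begin{LemmaA}
Let $Z\subseteq\R^N$ be irreducible.
\begin{enumerate}
\item[\rm(a)] The closure of $Z$ in any larger set is irreducible. Every non-empty open subset of $Z$ is
dense and irreducible, and finitely many such subsets have a common point.
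\item[\rm(b)] The set $Z\times\R^m$ is irreducible. So is the image of $Z$ under a rational map whose
denominators do not vanish on $Z$.
\end{enumerate}
\end{LemmaA}
\begin{proof}
Part (a) holds in every topological space. For (b), suppose that a product $fg$ of polynomials vanishes
on $Z\times\R^m$. For each $z\in Z$, one of $f(z,\cdot)$ and $g(z,\cdot)$ is the zero polynomial. Both
conditions are closed in $z$, so one of them holds on all of $Z$. Finally, a map of the stated kind is
continuous, as one sees by clearing denominators, and a continuous image of an irreducible space is
irreducible.
\end{proof}

\section*{Appendix B}
\begin{LemmaB}
Let $a\ge0$ and $1\le s\le h$ be integers. Suppose that a finite set with at least $ah+s$ elements is
divided into classes of size at most $h$. Then it has a subset with at least $(a+1)s$ elements that meets
each class in at most $s$ elements.
\end{LemmaB}
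\begin{proof}
Let $t$ be the number of classes with at least $s$ elements. Keep $s$ elements from each of these, and
keep the other classes whole. If $t\ge a+1$ we are done. Otherwise we have kept at least
$ts+(ah+s-th)\ge ts+(a-t)s+s=(a+1)s$ elements.
\end{proof}

\end{document}
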